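\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lneps}{\lvert\ln\varepsilon\rvert}
\newcommand{\sdd}{\,\mathrm{d}}
\newcommand{\Nc}{N^{\mathrm c}}
\newcommand{\Na}{N^{\mathrm a}}

\title[The price of a single mesh]{Common discretizations in low-rank approximations of parametric elliptic PDEs: the price of a single mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

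\begin{abstract}
Low-rank approximations of parametric PDEs use one index set or mesh for all values of the separated parameters. The size of the best such common discretization at accuracy $2\eps$ is compared with that of the best discretizations adapted to each parameter value at accuracy $\eps$. The problems considered are uniformly elliptic diffusion equations with coefficients $\bar a+\sum_j y_j\theta_j$ and independent, uniformly distributed $y_j$. No spatial regularity is assumed. For mean square error and mean size, the ratio grows more slowly than any power of $1/\eps$ whenever $\sum_j\abs{\theta_j}$ converges uniformly, so that both approaches have the same limiting algebraic rate. Its worst case over normalized data is of order $(1+\Theta(\lneps/J))^{2J}$ for $J$ separated parameters. It is $\exp((2/\gamma+o(1))\lneps/\ln\lneps)$ when all parameters are separated and $\sum_j j^\gamma\norm{\theta_j}_{L_\infty}$ is bounded by a fixed constant less than one. For maximal error and maximal size, the corresponding worst cases are of order $\lneps^J$ for fixed $J$ and $\eps^{-2/(2\gamma+1)+o(1)}$. The lower bounds are obtained with linear finite elements, for rough data that may depend on $\eps$.

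\medskip
\noindent\emph{Keywords.} parametric elliptic PDEs, low-rank tensor representations, best $N$-term approximation, adaptive meshes, sharp Sobolev inequalities

\smallskip
\noindent\emph{Mathematics Subject Classification.} 41A25, 41A46, 41A63, 42C10, 65N50
\end{abstract}

\maketitle

\section{Introduction}

The numerical treatment of parameter-dependent partial differential equations involves a choice that does not arise for a single equation: the discretization can be adapted to each parameter value, or it can be shared by all of them. Sampling methods are free to do the former. Low-rank and reduced basis methods, which form linear combinations across parameter values, usually do the latter. This article determines how much can be lost by sharing.

On a bounded domain $D\subset\mathbb R^d$, let $V=H^1_0(D)$ with $\norm{v}_V=\norm{\nabla v}_{L_2}$. We consider the weak solutions $u(y)\in V$ of
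\begin{equation}\label{eq:pde}
 -\nabla\cdot\bigl(a(y)\nabla u(y)\bigr)=f,\qquad a(y)=\bar a+\sum_{j\ge1}y_j\theta_j,\qquad y\in[-1,1]^\N,
\end{equation}
where $\bar a,\theta_j\in L_\infty(D)$. The uniform probability measure on any product of copies of $[-1,1]$ is denoted by $\sigma$. Throughout, $\vartheta\in(0,1)$ is fixed and
\begin{equation}\label{eq:uea}
 \bar a\ge1,\qquad \sum_{j\ge1}\abs{\theta_j}\le\vartheta\bar a\quad\text{a.e.\ in }D,\qquad \norm{f}_{V'}\le1 .
\end{equation}
Up to scaling, this is the usual uniform ellipticity assumption.

The starting point is the format of Bachmayr and Yang \cite{BY}, which separates $J$ dominant parameters from the spatial variable and the remaining tail parameters,
\begin{equation}\label{eq:format}
 u(x,y)\approx\sum_{k=1}^r u^{(0)}_k(x,y_{J+1},y_{J+2},\ldots)\,v_k(y_1,\ldots,y_J).
\end{equation}
The $v_k$ are decomposed further as a hierarchical tensor. We include $J=\infty$, which is the standard separation of $x$ from all parameters.

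As pointed out in \cite{BY}, tensor arithmetic forces all $u_k^{(0)}$ to be expanded over the same index set $\Lambda_0$. The solver developed there selects this set quasi-optimally. Its benchmark, however, is the best $N$-term approximation of the \emph{contraction} $\pi^{(0)}(\mathbf u)$ of the coefficient tensor, which is again a common index set. This leaves open how $\#\Lambda_0$ compares with the number of indices needed once $y_1,\ldots,y_J$ are known. In particular, the exponential dependence on $J$ that \eqref{eq:format} is designed to avoid could return through $\Lambda_0$.

\subsection{The overhead of a common discretization}

We call \emph{overhead} the size of the best common discretization with error $2\eps$, divided by the size of the best parameter-dependent discretizations with error $\eps$. It is denoted by $\omega_2(\eps)$ for mean square error and mean size, and by $\omega_\infty(\eps)$ for maximal error and maximal size. The definitions in Section~\ref{sec:setting} cover subsets of any Riesz basis, as well as conforming bisection meshes for $d\le2$. There are two main results.

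\begin{enumerate}[(i)]
\item Under \eqref{eq:uea}, $\omega_2(\eps)$ is bounded by a power of $1/\eps$ independently of $J$. If in addition
\begin{equation}\label{eq:unif}
 \lim_{n\to\infty}\Bigl\lVert\sum_{j>n}\abs{\theta_j}\Bigr\rVert_{L_\infty}=0,
\end{equation}
however slowly, then $\omega_2(\eps)\le C_\eta\eps^{-\eta}$ for every $\eta>0$ and all $J\le\infty$ (Theorem~\ref{thm:upper}). Adapting the discretization to the parameters thus does not improve the limiting algebraic rate in mean square.

\item We determine the worst-case overhead in two classes of problems (Theorems~\ref{thm:sharp2} and~\ref{thm:sharpinf}). The first consists of all data satisfying \eqref{eq:uea}, with $J<\infty$. The second has $J=\infty$ and, for a given $\gamma>0$, the additional condition
\begin{equation}\label{eq:decay}
 \sum_{j\ge1}j^\gamma\norm{\theta_j}_{L_\infty}\le\vartheta .
\end{equation}
As $\eps\to0$, the orders are
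\[
\renewcommand{\arraystretch}{1.8}
\begin{array}{c|c|c}
 & J<\infty\text{ fixed} & J=\infty\text{ and \eqref{eq:decay}}\\ \hline
 \sup\omega_2(\eps) & \lneps^{2J} & \exp\Bigl(\bigl(\tfrac2\gamma+o(1)\bigr)\tfrac{\lneps}{\ln\lneps}\Bigr)\\
 \sup\omega_\infty(\eps) & \lneps^{J} & \eps^{-\frac{2}{2\gamma+1}+o(1)}
\end{array}
\]
The upper left entry is obtained in a form that is uniform in $J$.
\end{enumerate}

The lower bounds use linear finite elements, with $d=1$ for $\omega_2$ and $d=2$ for $\omega_\infty$. The data are rough and depend on $\eps$. We also construct a single problem that attains the lower right entry along a sequence of tolerances. Hence the bound $C_\eta\eps^{-\eta}$ in (i) is false for $\omega_\infty$.

\subsection{Relation to existing works}

Contractions were introduced in \cite{BD} and applied to parametric problems in \cite{BCD,BY}. Rates for common discretizations can be derived from additional spatial regularity as in \cite{BCDS}. That work also shows that giving each \emph{Legendre coefficient} its own mesh can improve the rate with respect to the total number of coefficients. This concerns a different quantity and is consistent with (i).

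Meshes adapted to individual samples or collocation points are used in \cite{KY,LSS,FS,BS}. The experiments of Bespalov and Silvester \cite{BS} show gains for a moving source, but no better rate for an affine coefficient. We are not aware of a previous comparison of the two best approximations for \eqref{eq:pde}. The obvious construction of a common mesh, merging the meshes of sufficiently many snapshots, loses only logarithmic factors for fixed $J$. For $J=\infty$, the number of snapshots needed to span the solutions up to accuracy $\eps$ typically grows algebraically \cite{BCD}. Theorem~\ref{thm:sharpinf} shows that in the worst case, merging is nevertheless essentially optimal for the maximal error, whereas Theorem~\ref{thm:upper} avoids the algebraic loss in mean square.

Closest in spirit are the comparisons of linear and nonlinear approximation of random functions in \cite{CdA} and, for Gaussian measures, in \cite{KP}. The principle that equivalence of moments limits concentration goes back to Paley and Zygmund. Here we combine it with the sharp Sobolev inequality of Lieb \cite{Lieb} and Beckner \cite{Beckner} and with weighted analyticity estimates in the manner of \cite{CDS,BCM}. The expression $\lneps/\ln\lneps$ arises as in Wigert's bound for the divisor function and in the comparison of norms of Dirichlet polynomials in \cite{DP}.

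\subsection{Outline}

Section~\ref{sec:setting} contains the definitions. In Section~\ref{sec:upper} we construct common discretizations for the mean square error, and in Section~\ref{sec:lower} we show that the resulting bounds are sharp. Section~\ref{sec:uniform} treats the maximal error.

\section{Common and adapted discretizations for parametric problems}\label{sec:setting}

\subsection{Index sets and meshes}

For $J\in\N\cup\{\infty\}$, let $Y=[-1,1]^J$. Let $H$ be the space of square integrable $V$-valued functions of the tail parameters, with $H=V$ if $J=\infty$. We regard $u$ as a map from $Y$ to $H$. It is bounded by $(1-\vartheta)^{-1}$. By dominated convergence it is continuous for the product topology, so its range is compact. The orthonormal product Legendre polynomials are denoted by $L_\nu$.

\begin{assumption}\label{ass:disc}
We are given a countable set $\cG$, linear maps $Q_\lambda$, $\lambda\in\cG$, from $H$ to Hilbert spaces $H_\lambda$, and a family of finite subsets of $\cG$, called \emph{admissible}, such that:
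\begin{enumerate}[(i)]
\item $\sum_{\lambda\in\cG}\norm{Q_\lambda v}^2\le\norm{v}_H^2$ for all $v\in H$;
\item the admissible sets include $\emptyset$, cover $\cG$, and are closed under finite unions and intersections.
\end{enumerate}
\end{assumption}

The error of $v\in H$ on an admissible set $\Lambda$ is the seminorm
\[
 e(v,\Lambda)=\Bigl(\sum_{\lambda\notin\Lambda}\norm{Q_\lambda v}^2\Bigr)^{1/2}\le\norm{v}_H .
\]
There are two main examples, which we first describe for $H=V$.

\emph{Riesz bases.} Here $Q_\lambda v$ are the coefficients of $v$ in a Riesz basis, scaled so that (i) holds, and all finite sets are admissible.

\emph{Meshes.} Here $\cG$ consists of all elements generated by bisection of an interval, or by newest vertex bisection of a triangulated Lipschitz polygon with the usual matching condition. A conforming mesh $\mathcal T$ is identified with the set $\Lambda$ of elements that were bisected to obtain it. Property (ii) is the lattice structure of conforming meshes \cite[Sec.~2.3]{DKS}. Let $\Pi_T$ be the $L_2(T)$-projection onto gradients of polynomials of a fixed degree, and put $Q_Tv=(\Pi_{T'}+\Pi_{T''}-\Pi_T)\nabla v$, where $T',T''$ are the children of $T$. These differences are mutually orthogonal projections of $\nabla v$. This gives (i) and
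\[
 e(v,\Lambda)^2=\sum_{T\in\mathcal T}\norm{\nabla v-\Pi_T\nabla v}_{L_2(T)}^2 .
\]
By \cite[(1.2)]{Veeser}, $e(v,\Lambda)$ is equivalent, uniformly in $\mathcal T$, to the best conforming finite element error in $V$. For linear elements on $(0,1)$, the $Q_Tv$ are the Haar components of $v'$. Admitting all finite sets then gives the hierarchical hat basis.

For $J<\infty$, we take one copy of the spatial system for each Legendre coefficient in the tail parameters. For Riesz bases, this yields the index set $\cG_0$ of \cite{BY}. If $\theta_j=0$ for $j>J$, only the copy belonging to the constant polynomial plays a role.

\subsection{Overhead}

Let $p\in\{2,\infty\}$, where the norm for $p=\infty$ is the supremum over $Y$. The size of the best \emph{common} discretization is
\[
 \Nc_p(\eps)=\min\bigl\{\#\Lambda:\ \norm{e(u(\cdot),\Lambda)}_{L_p(Y)}\le\eps\bigr\}.
\]
The sizes of the best \emph{adapted} discretizations are
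\begin{align*}
 \Na_2(\eps)&=\inf\Bigl\{\int_Y\#\Lambda(y)\sdd\sigma:\ \int_Y e(u(y),\Lambda(y))^2\sdd\sigma\le\eps^2\Bigr\},\\
 \Na_\infty(\eps)&=\sup_{y\in Y}\ \min\bigl\{\#\Lambda:\ e(u(y),\Lambda)\le\eps\bigr\}.
\end{align*}
All sets are admissible, and $y\mapsto\Lambda(y)$ is measurable. We have $\Na_p\le\Nc_p$, and these numbers are finite by compactness. The overhead is
\[
 \omega_p(\eps)=\Nc_p(2\eps)/\Na_p(\eps),\qquad\text{with }0/0=0 .
\]
We write $\Omega_p(\eps;J)$ for its supremum, for given $J<\infty$, over all domains, all data satisfying \eqref{eq:uea} and all discretizations satisfying Assumption~\ref{ass:disc}. The supremum for $J=\infty$ under the additional condition \eqref{eq:decay} is denoted by $\Omega_p^\gamma(\eps)$. We always assume $0<\eps\le\frac12$.

For a Riesz basis, the contraction used in \cite{BY} is $\pi^{(0)}(\mathbf u)=(\norm{Q_\lambda u}_{L_2(Y)})_{\lambda\in\cG}$. Thus $\Nc_2(\eps)$ is exactly the number of its entries required for accuracy $\eps$ in $\ell_2$.

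\subsection{Polynomial approximation}

We need the following form of parametric analyticity. Only the degrees of the polynomials will matter for the mean square error, and not the number of their terms. Let $\rho=\vartheta^{-1/2}$.

\begin{lemma}\label{lem:poly}
Let \eqref{eq:uea} hold, and let $k_j\in\N$ satisfy
\begin{equation}\label{eq:weights}
 \sum_{j:\,k_j>1}\rho^{k_j}\abs{\theta_j}\le\tfrac12(1-\sqrt\vartheta)\quad\text{a.e.\ in }D .
\end{equation}
Let $n=\lceil\lneps/\ln\rho\rceil+n_0$ with a suitable $n_0\in\N$ depending only on $\vartheta$. Then there is $v\colon Y\to H$ with $\sup_Y\norm{u-v}_H\le\eps/10$ whose Legendre coefficients vanish unless $\sum_jk_j\nu_j\le n$. If $J<\infty$, then $v$ is a polynomial.
\end{lemma}

\begin{proof}
It suffices to treat $u$ as a $V$-valued function of all parameters. Equip the complexification of $V$ with the norm $\norm{v}_{\bar a}=\norm{\bar a^{1/2}\nabla v}_{L_2}\ge\norm{v}_V$. Define $B[\theta]$ by
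\[
 \int_D\bar a\,\nabla B[\theta]v\cdot\nabla\phi=-\int_D\theta\,\nabla v\cdot\nabla\phi,\qquad\phi\in V .
\]
Then $\norm{B[\theta]}\le\norm{\theta/\bar a}_{L_\infty}$ and $\norm{u(0)}_{\bar a}\le1$, and
\begin{equation}\label{eq:neumann}
 u(y)=\sum_{i\ge0}B\Bigl[\sum_jy_j\theta_j\Bigr]^iu(0).
\end{equation}
Put $T_k(y)=B[\sum_{j:\,k_j=k}y_j\theta_j]$. For $\abs\zeta<\rho$, the operator $T(\zeta)=\sum_k\zeta^kT_k(y)$ is holomorphic in $\zeta$. By \eqref{eq:uea} and \eqref{eq:weights}, its norm is at most $\frac12(1+\sqrt\vartheta)$. Hence
\[
 (I-T(\zeta))^{-1}u(0)=\sum_{i\ge0}\zeta^iv_i(y),\qquad\norm{v_i(y)}_{\bar a}\le\frac{2\rho^{-i}}{1-\sqrt\vartheta},
\]
by Cauchy's estimate. Setting $\zeta=1$ shows that $v=\sum_{i\le n}v_i$ has the required accuracy.

Each $v_i$ is a finite sum of products $T_{l_1}\cdots T_{l_r}u(0)$ with $l_1+\dots+l_r=i$. As a function of any finite set of variables, $v$ is therefore a combination of monomials $y^\mu$ with $\sum_jk_j\mu_j\le n$. Since $y^\mu$ is orthogonal to $L_\nu$ unless $\mu\ge\nu$, the claim follows by integrating first over the variables in the support of $\nu$.
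\end{proof}

\section{Common discretizations for the mean square error}\label{sec:upper}

Given adapted sets $\Lambda(y)$, we keep the indices that are selected with sufficiently large probability. The remaining indices can be discarded because a polynomial of moderate degree cannot concentrate on a set of very small measure. To quantify this, for $0<\beta<1$ let
\[
 w_\beta(k)=\prod_{i=1}^k\frac{i+\beta}{i-\beta},\qquad w_\beta(\nu)=\prod_jw_\beta(\nu_j).
\]
We will use that
\begin{equation}\label{eq:w}
 w_{1/2}(k)=2k+1,\qquad \ln w_\beta(k)\le\min\Bigl\{k\ln\frac{1+\beta}{1-\beta},\ C_\beta\ln(k+1)\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:sobolev}
Let $v=\sum_\nu v_\nu L_\nu$ be a square integrable function on $Y$ with values in a Hilbert space. For $0<\beta<1$ and measurable $A\subset Y$,
\[
 \int_A\norm{v}^2\sdd\sigma\le\sigma(A)^\beta\sum_\nu w_\beta(\nu)\norm{v_\nu}^2 .
\]
\end{lemma}

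\begin{proof}
Let $q=2/(1-\beta)$. The sharp fractional Sobolev inequality on the sphere $S^2$ with normalized measure \cite{Lieb,Beckner} states that
\[
 \norm{g}_{L_q}^2\le\sum_{k\ge0}w_\beta(k)\norm{g_k}_{L_2}^2,
\]
where $g_k$ is the component of $g$ in the spherical harmonics of degree $k$. The height on $S^2$ is uniformly distributed in $[-1,1]$, and $L_k$ of the height is a spherical harmonic of degree $k$. For scalar $v$ in one variable, we thus have
\begin{equation}\label{eq:sob}
 \norm{v}_{L_q}^2\le\sum_\nu w_\beta(\nu)v_\nu^2 .
\end{equation}
For $v=\sum_kv_k(y')L_k(y_1)$, this and the triangle inequality in $L_{q/2}$ give
\[
 \norm{v}_{L_q}^2\le\Bigl\lVert\sum_kw_\beta(k)v_k^2\Bigr\rVert_{L_{q/2}}\le\sum_kw_\beta(k)\norm{v_k}_{L_q}^2 .
\]
By induction and Fatou's lemma, \eqref{eq:sob} holds for all $J\le\infty$. H\"older's inequality yields the claim for scalar $v$, and summation over an orthonormal basis yields the general case.
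\end{proof}

\begin{prop}\label{prop:oracle}
Let Assumption~\ref{ass:disc} hold. Suppose that $\norm{u-v}_{L_2(Y;H)}\le\eps/10$, where the Legendre coefficients of $v$ vanish outside a set $P$. Then for $0<\beta<1$,
\[
 \omega_2(\eps)\le W:=\sup_{\nu\in P}\bigl(2w_\beta(\nu)\bigr)^{1/\beta}.
\]
\end{prop}

\begin{proof}
Assume $W<\infty$, and let $\Lambda(\cdot)$ be as in the definition of $\Na_2(\eps)$, with finite mean size. Put
\[
 A_\lambda=\{y:\lambda\in\Lambda(y)\},\qquad\Lambda^*=\{\lambda:\sigma(A_\lambda)>1/W\}.
\]
Then $\#\Lambda^*\le W\sum_\lambda\sigma(A_\lambda)=W\int_Y\#\Lambda(y)\sdd\sigma$.

By Assumption~\ref{ass:disc}(ii), each $\lambda$ lies in a smallest admissible set $[\lambda]$. For $\mu\in[\lambda]$ we have $A_\lambda\subset A_\mu$. Hence $\Lambda^*=\bigcup_{\lambda\in\Lambda^*}[\lambda]$ is admissible.

For $\lambda\notin\Lambda^*$, Lemma~\ref{lem:sobolev} shows that $A_\lambda$ carries at most half of the integral of $\norm{Q_\lambda v}^2$, so that
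\[
 \int_Y\norm{Q_\lambda v}^2\sdd\sigma\le2\int_{Y\setminus A_\lambda}\norm{Q_\lambda v}^2\sdd\sigma .
\]
Summing over these $\lambda$ gives
\[
 \norm{e(v(\cdot),\Lambda^*)}_{L_2}\le\sqrt2\,\norm{e(v(\cdot),\Lambda(\cdot))}_{L_2}\le\tfrac{11}{10}\sqrt2\,\eps .
\]
Consequently $\norm{e(u(\cdot),\Lambda^*)}_{L_2}\le2\eps$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let \eqref{eq:uea} and Assumption~\ref{ass:disc} hold, and let $J\le\infty$.
\begin{enumerate}[{\rm(i)}]
\item With $C$ depending only on $\vartheta$, we have $\omega_2(\eps)\le4\eps^{-2C}$, and for $J<\infty$,
\[
 \omega_2(\eps)\le4\bigl(1+C\lneps/J\bigr)^{2J}.
\]
\item If \eqref{eq:unif} holds, then $\omega_2(\eps)\le C_\eta\eps^{-\eta}$ for every $\eta>0$, where $C_\eta$ depends only on $\eta$, $\vartheta$ and the speed of convergence in \eqref{eq:unif}.
\item If $\norm{\sum_jj^\gamma\abs{\theta_j}}_{L_\infty}\le C_0$ with $\gamma>0$, then
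\[
 \ln\omega_2(\eps)\le\Bigl(\frac2\gamma+o(1)\Bigr)\frac{\lneps}{\ln\lneps}\qquad\text{as }\eps\to0,
\]
uniformly for given $\vartheta$, $\gamma$ and $C_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We combine Lemma~\ref{lem:poly} with Proposition~\ref{prop:oracle} and \eqref{eq:w}.

For (i), take $k_j=1$ and $\beta=\frac12$. If $\abs\nu\le n$, then $\prod_j(2\nu_j+1)\le e^{2n}$. For $J<\infty$, the inequality of arithmetic and geometric means bounds this product by $(1+2n/J)^J$.

For (ii), fix $k\in\N$, and take $k_j=1$ for $j\le j_0$ and $k_j=k$ otherwise. By \eqref{eq:unif}, condition \eqref{eq:weights} holds for large $j_0$. With $\beta=\frac12$ we obtain $\omega_2(\eps)\le4(2n+1)^{2j_0}9^{n/k}$. It suffices to choose $k$ with $\ln9<\eta k\ln\rho$.

For (iii), fix $0<\gamma'<\gamma$ and $\beta\in(0,1)$. Take $k_j=1$ for $j\le j_0$ and $k_j=\lfloor\gamma'\ln j/\ln\rho\rfloor$ otherwise. The sum in \eqref{eq:weights} is at most $C_0j_0^{\gamma'-\gamma}$, so this choice is permitted for large $j_0$. Let $\sum_jk_j\nu_j\le n$ and $j_1=n/(\ln n)^3$. The indices $j\le j_1$ contribute at most $C_\beta j_1\ln(n+1)=o(n/\ln n)$ to $\ln w_\beta(\nu)$. For the others,
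\[
 \sum_{j>j_1}\nu_j\le(1+o(1))\frac{n\ln\rho}{\gamma'\ln n}.
\]
Since $n\ln\rho=\lneps+O(1)$, it follows that
\[
 \ln\omega_2(\eps)\le\Bigl(\frac1{\gamma'\beta}\ln\frac{1+\beta}{1-\beta}+o(1)\Bigr)\frac{\lneps}{\ln\lneps}.
\]
Now let $\beta\to0$ and $\gamma'\to\gamma$.
\end{proof}

\begin{remark}
Suppose that $J<\infty$ or that \eqref{eq:unif} holds. Then $\Na_2(\eps)\lesssim\eps^{-1/s}$ implies $\Nc_2(\eps)\lesssim\eps^{-1/s'}$ for all $s'<s$. In particular, let the Riesz basis coefficients of $u(y)$ be bounded, uniformly in $y\in Y$, in the class $\mathcal A^s$ of sequences with best $N$-term rate $s$. Then $\pi^{(0)}(\mathbf u)\in\mathcal A^{s'}$ for all $s'<s$. The corresponding hypothesis of the complexity result in \cite{BY} can thus be verified with the dominant parameters frozen.

Part (iii) also applies to multilevel expansions, ordered by level, that have $O(2^{d\ell})$ functions of size $O(2^{-\alpha\ell})$ with uniformly bounded overlap on level $\ell$. Every $\gamma<\alpha/d$ is then permitted, which gives the constant $2d/\alpha$.
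\end{remark}

\section{Sharpness for the mean square error}\label{sec:lower}

The examples are built on $D=(0,1)$. The left half of the interval produces a flux with a prescribed dependence on the parameters. On the right half, $\bar a$ oscillates, and the oscillation has to be resolved only when this flux is large.

\subsection{Prescribing the flux}

Let $b_0=\min\{\vartheta,10^{-4}\}$. A \emph{cell} with $K$ parameters and amplitude $b\in(0,b_0]$ consists of $\theta_1,\ldots,\theta_K\in L_\infty(0,1)$ and $F\in L_2(0,1)$, all vanishing on $(\frac12,1)$, with $\norm{\theta_j}_{L_\infty}\le b/K$. Its \emph{response} is
\[
 G(y)=\int_0^{1/2}\frac{F(x)}{1+\sum_jy_j\theta_j(x)}\sdd x .
\]

\begin{lemma}\label{lem:real}
Let $K,k\in\N$, $R=Kk$ and $0<b\le b_0$. Let $q$ be a polynomial on $[-1,1]^K$ with $\norm{q}_{L_2}\le1$, of degree at most $k$ in each variable and of total degree at most $m\le R$. Then there is a cell of amplitude $b$ with
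\[
 \norm{F}_{L_2}\le10^{4R}b^{-m},\qquad\abs{G(y)-q(y)}\le10^{-3}\,4^{-R}\norm{y}_\infty^{2R+1}\quad\text{on }[-1,1]^K .
\]
\end{lemma}

\begin{proof}
By the three-term recursion, the absolute values of the monomial coefficients of $L_i/\sqrt{2i+1}$ sum to at most $(5/2)^i$. Those of $L_\mu$ therefore sum to at most $5^{\abs\mu}$. Writing $q=\sum_\nu q_\nu y^\nu$, we obtain $\abs{q_\nu}\le5^R(k+1)^{K/2}\le10^R$.

Define a linear functional $\mathcal L$ on polynomials in $\xi\in[-1,1]^K$ by
\[
 \mathcal L(\xi^\nu)=(-K/b)^{\abs\nu}\frac{\nu!}{\abs\nu!}\,q_\nu .
\]
If $q_\nu\ne0$, then $K^{\abs\nu}\nu!/\abs\nu!\le R^{\abs\nu}/\abs\nu!\le e^R$. Hence $\abs{\mathcal L(\xi^\nu)}\le30^Rb^{-m}$ for all $\nu$. The polynomial $g=\sum_{\abs\mu\le2R}\mathcal L(L_\mu)L_\mu$ represents $\mathcal L$ on polynomials of total degree at most $2R$. It has $\binom{2R+K}{K}\le9^R$ terms, so
\[
 \norm{g}_{L_2}\le3^R\,25^R\,30^Rb^{-m}=2250^Rb^{-m}.
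\]

Choose a measurable $\Xi\colon(0,\frac12)\to[-1,1]^K$ that maps normalized Lebesgue measure to $\sigma$. Set $\theta_j=(b/K)\Xi_j$ and $F=2g\circ\Xi$ on $(0,\frac12)$. Then $\norm{F}_{L_2}=\sqrt2\norm{g}_{L_2}$ and
\[
 G(y)=\sum_{i\ge0}(-b/K)^i\int g(\xi)\,(y\cdot\xi)^i\sdd\sigma(\xi).
\]
By the multinomial theorem, the terms with $i\le2R$ sum to $q(y)$. The remainder is at most
\[
 2\norm{g}_{L_2}(b\norm{y}_\infty)^{2R+1}\le2b\,(2250\,b)^R\norm{y}_\infty^{2R+1}.\qedhere
\]
\end{proof}

We complete a cell to a diffusion problem as follows. For $\ell\in\N$, let $r_\ell$ vanish on $(0,\frac12)$ and alternate between $\frac14$ and $-\frac14$ on consecutive intervals of length $2^{-\ell-1}$ in $(\frac12,1)$. Thus $\norm{r_\ell}_{L_2}^2=1/32$. With $\tau>0$, set
\begin{equation}\label{eq:cellproblem}
 \bar a=1\ \text{ on }(0,\tfrac12),\qquad 1/\bar a=\tfrac34+r_\ell\ \text{ on }(\tfrac12,1),\qquad\langle f,\phi\rangle=-\tau\int_0^1F\phi',
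\end{equation}
and $\theta_j=0$ for $j>K$. Then $\frac12\le a\le2$ and $\norm{f}_{V'}\le\tau\norm{F}_{L_2}$.

The equation states that $\Phi=au'+\tau F$ is constant in $x$, and the boundary conditions give $\Phi=\tau G/\int_0^1a^{-1}$. The denominator lies in $[\frac34,1]$ and does not depend on $\ell$. Therefore
\begin{equation}\label{eq:flux}
 u'(y)=g(y)+\Phi(y)\,r_\ell,\qquad\tau\abs{G(y)}\le\abs{\Phi(y)}\le\tfrac43\tau\abs{G(y)},
\end{equation}
where $g=(\Phi-\tau F)/a$ on $(0,\frac12)$ and $g=\frac34\Phi$ on $(\frac12,1)$. Both $\Phi$ and the $L_2(0,1)$-valued function $g$ are continuous in $y$ and independent of $\ell$.

\subsection{Lower bounds}

\begin{lemma}\label{lem:1d}
Let a cell with $K\le J$ parameters and a measurable set $A\subset[-1,1]^K$ satisfy
\[
 \norm{G}_{L_2}\ge\tfrac12,\qquad\norm{G}_{L_2(A^c)}\le\tfrac14\norm{G}_{L_2},\qquad32\eps\norm{F}_{L_2}\le1 .
\]
Then for a suitable $\tau$, the problems \eqref{eq:cellproblem} satisfy \eqref{eq:uea} and
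\[
 \liminf_{\ell\to\infty}\omega_2(\eps)\ge\frac1{4\sigma(A)},
\]
both for linear elements on dyadic meshes and for the hierarchical hat basis.
\end{lemma}

\begin{proof}
Choose $\tau$ such that $\norm{\Phi}_{L_2}=16\eps$. By \eqref{eq:flux}, $\tau\le32\eps$, which gives \eqref{eq:uea}, and $\norm{\Phi}_{L_2(A^c)}\le\frac13\norm{\Phi}_{L_2}$.

The function $r_\ell$ has $2^{\ell-1}$ nonzero Haar coefficients, all of equal size, and the corresponding coefficients of $g(y)$ vanish. Each of these indices that is missing from a common set contributes $8\eps^2/2^{\ell-1}$ to the squared error. Hence $\Nc_2(2\eps)\ge2^{\ell-2}$.

Next, fix a nonempty mesh $\Lambda^0$, independent of $\ell$, on which $g$ is approximated by piecewise constants with mean square error at most $\eps^2/9$. Use $\Lambda^0$ for $y\notin A$. For $y\in A$, add the $2^\ell-1$ dyadic subintervals of $(\frac12,1)$ of length at least $2^{-\ell}$. The squared error is at most $\eps^2/9+\norm{\Phi}_{L_2(A^c)}^2/32\le\eps^2$. Thus $\Na_2(\eps)\le\#\Lambda^0+2^\ell\sigma(A)$.
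\end{proof}

\begin{theorem}\label{thm:sharp2}
The worst-case overheads for the mean square error satisfy the following.
\begin{enumerate}[{\rm(i)}]
\item There are $c,C,\eps_0>0$ depending only on $\vartheta$ such that for all $J\in\N$ and $\eps\le\eps_0$,
\[
 \frac1{16}\Bigl(1+\frac{c\lneps}{J}\Bigr)^{2J}\le\Omega_2(\eps;J)\le4\Bigl(1+\frac{C\lneps}{J}\Bigr)^{2J}.
\]
\item For every $\gamma>0$,
\[
 \lim_{\eps\to0}\frac{\ln\lneps}{\lneps}\,\ln\Omega_2^\gamma(\eps)=\frac2\gamma .
\]
\end{enumerate}
Both statements remain true if the suprema are restricted to $D=(0,1)$ with either discretization from Lemma~\ref{lem:1d}.
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorem~\ref{thm:upper}.

(i) Let $t_k$ be the largest zero of $L_{k+1}$. By \cite[Thm.~6.21.2]{Szego}, $t_k>\cos(\pi/(k+\frac32))$, so $1-t_k\le5/k^2$. Let $\varphi$ be the $L_2$-normalized multiple of $L_{k+1}(t)/(t-t_k)$. Since $\varphi$ has degree $k$, it is orthogonal to $L_{k+1}$, and hence
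\[
 \int(1-t)\varphi(t)^2\sdd\sigma=1-t_k\le5/k^2 .
\]
Put $q(y)=\prod_{j\le K}\varphi(y_j)$ and $A=\{y:\sum_{j\le K}(1-y_j)\le500K/k^2\}$. Markov's inequality for the measure $q^2\sdd\sigma$ gives $\norm{q}_{L_2(A^c)}\le\frac1{10}$. Since $A$ lies in a simplex,
\[
 \sigma(A)\le\frac{(250K/k^2)^K}{K!}\le(27/k)^{2K}.
\]

Let $R_0=\lneps/(4\abs{\ln b_0})$, with $\eps$ so small that $R_0\ge54$. If $Kk\le R_0$, Lemma~\ref{lem:real} with $b=b_0$ yields a cell with $\norm{F}_{L_2}\le b_0^{-2R_0}=\eps^{-1/2}$ and $\abs{G-q}\le10^{-3}$. Lemma~\ref{lem:1d} therefore gives
\[
 \Omega_2(\eps;J)\ge\tfrac14(k/27)^{2K}\qquad\text{whenever }K\le J\text{ and }Kk\le R_0 .
\]
Let $z=R_0/J$. If $z\ge54$, take $K=J$ and $k=\lfloor z\rfloor$, so that $k/27\ge1+z/80$. Otherwise take $k=54$ and $K=\lfloor R_0/54\rfloor$, so that
\[
 (k/27)^{2K}=4^K\ge\tfrac14e^{R_0/40}\ge\tfrac14(1+z/80)^{2J}.
\]
In both cases the lower bound follows.

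(ii) Fix $0<\delta<\frac12$ and let $\varphi=(1+\delta L_1)/\sqrt{1+\delta^2}$, which is positive on $[-1,1]$. Since $\varphi^2=1+2\delta L_1+O(\delta^2)$ has mean one,
\[
 E_\delta:=\int\varphi^2\ln\varphi^2\sdd\sigma=2\delta^2+O(\delta^3),\qquad E_\delta>0 .
\]
Put $q_0(y)=\prod_{j\le K}\varphi(y_j)$ and $A=\{y:q_0(y)^2\ge e^{(1-\delta)E_\delta K}\}$. By Markov's inequality, $\sigma(A)\le e^{-(1-\delta)E_\delta K}$. The law of large numbers for $\ln q_0^2$ under the product measure $q_0^2\sdd\sigma$ shows that $\norm{q_0}_{L_2(A^c)}\to0$ as $K\to\infty$.

Let $q$ be the part of $q_0$ of total degree at most $m=\lfloor\delta^2K\rfloor$. The squared norms of the homogeneous parts of $q_0$ form a binomial distribution with success probability $\delta^2/(1+\delta^2)<\delta^2$. Hence $\norm{q_0-q}_{L_2}\to0$ as well.

Apply Lemma~\ref{lem:real} to $q$ with $k=1$ and $b=b_0K^{-\gamma}$. The resulting cell satisfies \eqref{eq:decay}, and $\ln\norm{F}_{L_2}\le\gamma\delta^2K\ln K+O(K)$. For
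\[
 K=\Bigl\lfloor\frac{\lneps}{\gamma\delta^2\ln\lneps}\Bigr\rfloor
\]
this becomes
\[
 \ln\norm{F}_{L_2}\le\lneps-\frac{\lneps}{\ln\lneps}\bigl(\ln\ln\lneps-O(1)\bigr).
\]
Thus Lemma~\ref{lem:1d} applies for small $\eps$ and gives $\ln\Omega_2^\gamma(\eps)\ge(1-\delta)E_\delta K-\ln4$. Finally, $(1-\delta)E_\delta/\delta^2\to2$ as $\delta\to0$.
\end{proof}

\begin{remark}
By part (i), the worst-case overhead grows at least exponentially in $J$ as long as $J\lesssim\lneps$, and for larger $J$ it stays between two fixed positive powers of $1/\eps$. Under \eqref{eq:uea} alone, there is consequently no bound $C_\eta\eps^{-\eta}$ for all $\eta>0$ that is uniform in $J$ and in the data.
\end{remark}

\section{Common discretizations for the maximal error}\label{sec:uniform}

For the maximal error, which is the relevant one for reduced basis methods, rarely used indices can no longer be discarded.

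\subsection{Merging discretizations}

The following lemma adapts the determinant argument for greedy algorithms in \cite{DPW}.

\begin{lemma}\label{lem:greedy}
Let \eqref{eq:uea} and Assumption~\ref{ass:disc} hold. If $u(Y)$ lies within distance $\eps/4$ of a subspace of $H$ of dimension $r$, then
\[
 \omega_\infty(\eps)\le4r\ln\frac{2}{(1-\vartheta)\eps}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda^0=\emptyset$. As long as there is $y^i$ with $e(u(y^i),\Lambda^{i-1})>2\eps$, let $\Lambda^i$ be the union of $\Lambda^{i-1}$ and an admissible set of size at most $\Na_\infty(\eps)$ on which $u(y^i)$ has error at most $\eps$. It suffices to bound the number $M$ of possible steps.

Let $g_i\in\bigoplus_\lambda H_\lambda$ be the restriction of $(Q_\lambda u(y^i))_\lambda$ to $\Lambda^i$. Its part outside $\Lambda^{i-1}$ has norm at least $\sqrt3\,\eps$. Hence $g_1,\ldots,g_M$ span a parallelepiped of volume at least $(\sqrt3\,\eps)^M$.

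Each $g_i$ has norm at most $(1-\vartheta)^{-1}$ and lies within $5\eps/4$ of a fixed subspace $U$ of dimension at most $r$. After an orthogonal projection, we may assume that $U$ is contained in the span of the $g_i$. Scale $U$ by $\eta=(1-\vartheta)\eps/2$, leaving $U^\perp$ fixed. The images of the $g_i$ have squared norms at most $(\frac14+\frac{25}{16})\eps^2$. Hadamard's inequality gives $\eta^r3^{M/2}\le(29/16)^{M/2}$, and $\ln(48/29)>\frac12$.
\end{proof}

\subsection{Laminates}

For the lower bounds we need many fluxes that are large for different parameter values. Let $D=(0,1)^2$, with linear elements and an initial mesh of two triangles whose common refinement edge is a diagonal. We consider $M$ strips $S_i=(0,1)\times I_i$, where the $I_i$ are disjoint dyadic intervals of equal length $\mu$. Functions on $(0,1)$ are extended periodically, and $\mathrm e_1$ is the first unit vector. All parameters on which the data depend are among the separated ones. The solutions will satisfy
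\begin{equation}\label{eq:structure}
 \sup_{y\in Y}\Bigl\lVert\nabla u(y)-Z(y)-\mu^{-1/2}\sum_{i=1}^M\Phi_i(y)\,\mathbf 1_{S_i}\,r_\ell(nx_1)\,\mathrm e_1\Bigr\rVert_{L_2(D)}\le\delta,
\end{equation}
where $n$ is a power of two and $Z\colon Y\to L_2(D)^2$ has compact range.

\begin{lemma}\label{lem:laminate}
Let $M$ cells, $M$ strips and $\tau,\delta>0$ be given. Let $a_i$ and $\Phi_i$ be the coefficients and fluxes of the problems \eqref{eq:cellproblem}. There exist $n$, $Z$ and $f$, all independent of $\ell$, with $\norm{f}_{V'}\le\tau\sqrt M\max_i\norm{F_i}_{L_2}$ and the following property. For every $\ell$ and every coefficient $\frac12\le a\le2$ that equals $a_i(nx_1,y)$ on each $S_i$, the solution satisfies \eqref{eq:structure}.
\end{lemma}

\begin{proof}
Let $u_i$ be the one-dimensional solutions. Choose $\chi_i\in C_c^\infty(I_i)$ with $\norm{\chi_i}_{L_2}\le1$, and set
\[
 \langle f,\phi\rangle=-\tau\sum_i\int_D\chi_i(x_2)F_i(nx_1)\,\partial_1\phi,\qquad\tilde u=\frac1n\sum_i\chi_i(x_2)\,u_i(nx_1,y)\in V .
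\]
The bound on $f$ holds because the strips are disjoint. Since $a_iu_i'+\tau F_i=\Phi_i$ and $\int_D\chi_i(x_2)\partial_1\phi=0$,
\[
 \int_Da\,\nabla(\tilde u-u)\cdot\nabla\phi=\int_Da\,\partial_2\tilde u\,\partial_2\phi,\qquad\phi\in V .
\]
Testing with $\tilde u-u$ gives $\norm{\tilde u-u}_V\le2\norm{\partial_2\tilde u}_{L_2}$. Thus
\[
 \norm{\nabla u-\mathrm e_1\partial_1\tilde u}_{L_2}\le3\norm{\partial_2\tilde u}_{L_2}\le C/n,
\]
with $C$ independent of $y$, $\ell$ and $n$. By \eqref{eq:flux}, $\partial_1\tilde u=\sum_i\chi_i(x_2)(g_i+\Phi_ir_\ell)(nx_1)$. Put $Z=\mathrm e_1\sum_i\chi_i(x_2)g_i(nx_1,y)$. It remains to choose first $\chi_i$ sufficiently close to $\mu^{-1/2}\mathbf 1_{I_i}$ in $L_2$, and then $n$ sufficiently large.
\end{proof}

\begin{lemma}\label{lem:count}
Let the strips, $n$, $Z$ and the $\Phi_i$ be given. Suppose that for some $0<\beta<2$ and $C_0>0$,
\begin{equation}\label{eq:sparseflux}
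 \sup_{y}\abs{\Phi_i(y)}\ge24\eps\quad\text{for each }i,\qquad\sup_y\sum_{i=1}^M\abs{\Phi_i(y)}^\beta\le C_0\eps^\beta .
\end{equation}
Then for all sufficiently large $\ell$, every solution satisfying \eqref{eq:structure} with $\delta=\eps/4$ has $\omega_\infty(\eps)\ge cM$. Here $c>0$ depends only on $\beta$ and $C_0$.
\end{lemma}

\begin{proof}
Choose a uniform mesh $\mathcal T_0$, with $N_0$ triangles, that resolves the strips and the lines $x_1\in(2n)^{-1}\mathbb Z$. By compactness, we can require that each $Z(y)$ is within $\eps/4$ of a piecewise constant field on $\mathcal T_0$. This mesh does not depend on $\ell$.

On a refinement of $\mathcal T_0$, let $d_i$ be the $L_2(S_i)$-distance of $\mu^{-1/2}r_\ell(nx_1)$ from the piecewise constants. Then $d_i^2\le1/32$, and the error of $u(y)$ differs from $(\sum_i\Phi_i(y)^2d_i^2)^{1/2}$ by at most $\eps/2$. Let $h=2^{-\ell-1}/n$.

We first bound $\Na_\infty$. Define $\eta$ by $C_0\eta^{2-\beta}=8$. For given $y$, at most $C_0\eta^{-\beta}$ indices satisfy $\abs{\Phi_i(y)}>\eta\eps$, and the sum of $\Phi_i(y)^2$ over the others is at most $8\eps^2$. Refine the strips with $\abs{\Phi_i(y)}>\eta\eps$ to triangles with legs of length $h$. On these strips $d_i=0$, so the error is at most $\eps$. Completion to a conforming mesh increases the total number of bisections by at most a fixed factor; see \cite{BDD} and \cite[Thm.~2.7]{DKS}. Hence
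\[
 \Na_\infty(\eps)\lesssim N_0+C_0\eta^{-\beta}\mu h^{-2}.
\]

Conversely, take a common mesh with error at most $2\eps$ and overlay it with $\mathcal T_0$. By \eqref{eq:sparseflux}, $24d_i\le\frac52$, so $d_i^2<3/256$ for every $i$. The support of $r_\ell(nx_1)$ in $S_i$ has area $\mu/2$. Any triangle in this support with area at least $2h^2$ is a union of grid triangles with axis-parallel legs of length $2h$. On each of those, $r_\ell(nx_1)$ takes the values $\pm\frac14$ on parts with area ratio $1:3$, and thus has variance $3/64$. The triangles of area at least $2h^2$ therefore cover an area of at most $\frac{64}3\mu d_i^2<\mu/4$ of the support. The rest requires at least $\mu/(8h^2)$ triangles, and so
\[
 \Nc_\infty(2\eps)\ge\tfrac18M\mu h^{-2}-N_0 .
\]
The claim follows as $h\to0$.
\end{proof}

We use these lemmas with $\tau=48\eps$ and with $a=1$ outside the strips. By \eqref{eq:flux}, they turn $M$ cells satisfying
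\begin{equation}\label{eq:cells}
 \sup_y\abs{G_i(y)}\ge\tfrac12,\qquad\sup_y\sum_i\abs{G_i(y)}^\beta\le C_1,\qquad48\eps\sqrt M\max_i\norm{F_i}_{L_2}\le1
\end{equation}
into a problem with \eqref{eq:uea} and $\omega_\infty(\eps)\ge c(\beta,C_1)M$. If all cells have $K$ parameters and amplitude $b$, this problem again has $\norm{\theta_j}_{L_\infty}\le b/K$.

\subsection{Sharp bounds}

\begin{theorem}\label{thm:sharpinf}
The worst-case overheads for the maximal error satisfy the following.
\begin{enumerate}[{\rm(i)}]
\item For $J\in\N$, we have $\Omega_\infty(\eps;J)\eqsim\lneps^J$ as $\eps\to0$, with constants depending on $J$ and $\vartheta$.
\item For every $\gamma>0$,
\[
 \lim_{\eps\to0}\frac{\ln\Omega_\infty^\gamma(\eps)}{\lneps}=\frac2{2\gamma+1}.
\]
\item For every $\gamma>0$, there is a single problem satisfying \eqref{eq:uea} and \eqref{eq:decay} for which, with $J=\infty$,
\[
 \limsup_{\eps\to0}\frac{\ln\omega_\infty(\eps)}{\lneps}=\frac2{2\gamma+1}.
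\]
\end{enumerate}
All lower bounds hold for linear elements on the unit square.
\end{theorem}

\begin{proof}
(i) Let $v$ be the polynomial of degree $n$ from Lemma~\ref{lem:poly} with $k_j=1$. Let
\[
 X=\{\cos(i\pi/m):0\le i\le m\}^J,\qquad m=\lceil2\pi nJ\rceil .
\]
In the angular variables, each point of $Y$ is within $1/(4nJ)$ of a point of $X$ in every coordinate. Bernstein's inequality thus gives $\sup_Y\abs q\le\frac43\max_X\abs q$ for polynomials $q$ of degree at most $n$. By duality, the same holds for Hilbert space valued polynomials. On the union of optimal sets with error $\eps$ for the points of $X$, the maximal error of $u$ is therefore at most $(\frac43\cdot\frac{11}{10}+\frac1{10})\eps<2\eps$. Hence $\omega_\infty(\eps)\le\#X\lesssim\lneps^J$.

For the lower bound, let $k$ be even. The $k/2$ fundamental polynomials of Hermite--Fej\'er interpolation at Chebyshev nodes have degree less than $k$, are nonnegative on $[-1,1]$, sum to one, and each attains the value one \cite[Sec.~14.1]{Szego}. Apply Lemma~\ref{lem:real} with $K=J$ and $b=b_0$ to their $M=(k/2)^J\le2^{Jk}$ tensor products. The cells satisfy $\sup\abs{G_i}\ge\frac12$, $\sum_i\abs{G_i}\le2$ and $\norm{F_i}_{L_2}\le b_0^{-2Jk}$. Thus \eqref{eq:cells} holds with $\beta=1$ for some $k\eqsim\lneps$.

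(ii) For the upper bound, we use the classical gain of half an order in the widths of nuclear operators. Let $\rho_j=\vartheta^{-1/2}j^\gamma$ and $\rho^\nu=\prod_j\rho_j^{\nu_j}$. Expanding \eqref{eq:neumann} and using \eqref{eq:decay} gives
\[
 u(y)=\sum_\nu t_\nu y^\nu,\qquad\sum_\nu\rho^\nu\norm{t_\nu}_V\le(1-\sqrt\vartheta)^{-1}.
\]
For $0<\gamma'<\gamma$, we have $\sum_\nu(\rho^\nu)^{-1/\gamma'}=\prod_j(1-\rho_j^{-1/\gamma'})^{-1}<\infty$. Remove the $r$ indices with smallest $\rho^\nu$. The remaining ones satisfy $\rho^\nu\gtrsim r^{\gamma'}$, so the norms of their coefficients have a sum $\Sigma\lesssim r^{-\gamma'}$.

The operator $T=\sum\norm{t_\nu}_V^{-1}\langle\cdot,t_\nu\rangle t_\nu$, summed over the remaining nonzero coefficients, is positive semidefinite with trace $\Sigma$. Let $\phi\in V$ be a unit vector orthogonal to the removed coefficients and to $r$ leading eigenvectors of $T$. By the Cauchy--Schwarz inequality,
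\[
 \abs{\langle u(y),\phi\rangle}\le\sum_\nu\abs{\langle t_\nu,\phi\rangle}\le\Sigma^{1/2}\langle T\phi,\phi\rangle^{1/2}\le\Sigma\,r^{-1/2}\lesssim r^{-\gamma'-1/2}.
\]
Lemma~\ref{lem:greedy}, applied with dimension at most $2r$, yields $\Omega_\infty^\gamma(\eps)\lesssim\lneps\,\eps^{-2/(2\gamma'+1)}$.

For the lower bound, fix $t\in\N$ and let $K+1$ be a large power of two. By the construction from BCH codes in \cite{ABI}, there are $M=2(K+1)^t$ vectors $\xi_i\in\{-1,1\}^K$ such that, for uniformly random $i$, any $2t$ coordinates of $\xi_i$ are independent and symmetric. Put $z_i(y)=K^{-1}\sum_{j\le K}\xi_{ij}y_j$. By Khintchine's inequality,
\[
 \sum_{i=1}^Mz_i(y)^{2t}\le M\,(2t-1)!!\,K^{-t}\le C_t\quad\text{for all }y,\qquad z_i(\xi_i)=1 .
\]
Apply Lemma~\ref{lem:real} in one variable to $q(z)=z^{t+1}$, with $b=b_0K^{-\gamma}$. This gives a cell $(\theta,F)$ with
\[
 \abs{G(z)-z^{t+1}}\le\tfrac12\abs z^{t+1},\qquad\norm{F}_{L_2}\le C_tK^{\gamma(t+1)}.
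\]
The cells $(\xi_{i1}\theta/K,\ldots,\xi_{iK}\theta/K,F)$ have amplitude $b$, which ensures \eqref{eq:decay}, and responses $G(z_i(y))$. They satisfy the first two conditions in \eqref{eq:cells} with $\beta=2t/(t+1)$. The third holds for some $K$ with $K^{\gamma(t+1)+t/2}\eqsim1/\eps$. For small $\eps$, therefore,
\begin{equation}\label{eq:alphat}
 \Omega_\infty^\gamma(\eps)\ge c_t\,\eps^{-\alpha_t},\qquad\alpha_t=\frac{t}{\gamma(t+1)+t/2},
\end{equation}
and $\alpha_t\to2/(2\gamma+1)$ as $t\to\infty$.

(iii) We place the examples from (ii), for $t=1,2,\ldots$, in disjoint bands $(0,1)\times(\eta_t/2,\eta_t)$. Let $\eps_0=\eta_0=1$. Suppose that the coefficient on the first $t-1$ bands and right-hand sides $f_1,\ldots,f_{t-1}$ have been chosen. Let $u_{t-1}$ be the solution for $\sum_{i<t}f_i$, with this coefficient extended by $1$.

Take the cells from (ii) with the smaller amplitude $b=2^{-t}b_0K^{-\gamma}$. For sufficiently small $\eps_t\le\eps_{t-1}/2$, we can choose $K$ such that
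\[
 48\eps_t\sqrt M\norm{F}_{L_2}\le2^{-t}\eps_{t-1}/50,\qquad cM\ge\eps_t^{-\alpha_t+1/t},
\]
with $c$ from Lemma~\ref{lem:count}. Indeed, the additional factors only change $c_t$ in \eqref{eq:alphat}. Since $u_{t-1}(Y)$ is compact, there is $\eta_t\le\eta_{t-1}/2$ with
\[
 \sup_y\norm{\nabla u_{t-1}(y)}_{L_2(\{x_2<\eta_t\})}\le\eps_t/50 .
\]
Choose $M$ strips in the $t$-th band. Lemma~\ref{lem:laminate} with $\tau=48\eps_t$ and $\delta=\eps_t/8$ provides $n$, $Z$ and $f_t$. Then choose $\ell$ as required by Lemma~\ref{lem:count} for the tolerance $\eps_t$ and the field $Z+\nabla u_{t-1}$. This defines the coefficient on the $t$-th band.

Let $a$ be the resulting coefficient, equal to $1$ outside all strips, and let $f=\sum_tf_t$. These data satisfy \eqref{eq:uea} and \eqref{eq:decay}, and $\frac12\le a\le2$. For each $t$, split $u$ into the solutions for $\sum_{i<t}f_i$, for $f_t$, and for $\sum_{i>t}f_i$. The first differs from $u_{t-1}$ by at most $\eps_t/25$ in $V$, since the two coefficients differ by at most $1$, and only where $x_2<\eta_t$. The second is described by Lemma~\ref{lem:laminate}. The third has norm at most $\eps_t/25$.

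Hence $u$ satisfies \eqref{eq:structure} with the field $Z+\nabla u_{t-1}$ and $\delta=\eps_t/4$. Lemma~\ref{lem:count} gives $\omega_\infty(\eps_t)\ge\eps_t^{-\alpha_t+1/t}$. Together with (ii), this proves the claim.
\end{proof}

\section{Conclusion}

For uniformly elliptic affine problems with \eqref{eq:unif}, the common index set required by low-rank arithmetic does not reduce the limiting algebraic rate of convergence in mean square, measured by the size of this set. Without any decay of the coefficient expansion, its overhead is still polynomial in $1/\eps$, independently of the number of separated parameters. For the maximal error, an algebraic overhead can occur under \eqref{eq:decay} for every $\gamma$.

These results concern the sizes of best discretizations. They do not bound tensor ranks or the cost of computing an approximation. The lower bounds rely on rapidly oscillating mean fields and on right-hand sides normalized in $H^{-1}(D)$. The sharp overhead for smoother data, or for a prescribed multilevel expansion, may be smaller and remains to be determined.

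\begin{thebibliography}{99}

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai, \emph{A fast and simple randomized parallel algorithm for the maximal independent set problem}, J. Algorithms \textbf{7} (1986), 567--583.

\bibitem{BCD} M.~Bachmayr, A.~Cohen, and W.~Dahmen, \emph{Parametric PDEs: sparse or low-rank approximations?}, IMA J. Numer. Anal. \textbf{38} (2018), 1661--1708.

\bibitem{BCDS} M.~Bachmayr, A.~Cohen, D.~D\~ung, and C.~Schwab, \emph{Fully discrete approximation of parametric and stochastic elliptic PDEs}, SIAM J. Numer. Anal. \textbf{55} (2017), 2151--2186.

\bibitem{BCM} M.~Bachmayr, A.~Cohen, and G.~Migliorati, \emph{Sparse polynomial approximation of parametric elliptic PDEs. Part I: Affine coefficients}, ESAIM Math. Model. Numer. Anal. \textbf{51} (2017), 321--339.

\bibitem{BD} M.~Bachmayr and W.~Dahmen, \emph{Adaptive near-optimal rank tensor approximation for high-dimensional operator equations}, Found. Comput. Math. \textbf{15} (2015), 839--898.

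\bibitem{BY} M.~Bachmayr and H.~Yang, \emph{Sparse and low-rank approximations of parametric elliptic PDEs: the best of both worlds}, arXiv:2506.19584, 2025.

\bibitem{Beckner} W.~Beckner, \emph{Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality}, Ann. of Math. \textbf{138} (1993), 213--242.

\bibitem{BS} A.~Bespalov and D.~J. Silvester, \emph{Error estimation and adaptivity for stochastic collocation finite elements. Part II: Multilevel approximation}, arXiv:2202.08902, 2022.

\bibitem{BDD} P.~Binev, W.~Dahmen, and R.~DeVore, \emph{Adaptive finite element methods with convergence rates}, Numer. Math. \textbf{97} (2004), 219--268.

\bibitem{CdA} A.~Cohen and J.-P. d'Ales, \emph{Nonlinear approximation of random functions}, SIAM J. Appl. Math. \textbf{57} (1997), 518--540.

\bibitem{CDS} A.~Cohen, R.~DeVore, and C.~Schwab, \emph{Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's}, Anal. Appl. \textbf{9} (2011), 11--47.

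\bibitem{DP} A.~Defant and A.~P\'erez, \emph{Optimal comparison of the $p$-norms of Dirichlet polynomials}, Israel J. Math. \textbf{221} (2017), 837--852.

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx. \textbf{37} (2013), 455--466.

\bibitem{DKS} L.~Diening, C.~Kreuzer, and R.~Stevenson, \emph{Instance optimality of the adaptive maximum strategy}, Found. Comput. Math. \textbf{16} (2016), 33--68; numbering as in arXiv:1306.0377.

\bibitem{FS} M.~Feischl and A.~Scaglioni, \emph{Convergence of adaptive stochastic collocation with finite elements}, arXiv:2008.12591, 2020.

\bibitem{KP} M.~Kon and L.~Plaskota, \emph{Information-based nonlinear approximation: an average case setting}, J. Complexity \textbf{21} (2005), 211--229.

\bibitem{KY} R.~Kornhuber and E.~Youett, \emph{Adaptive multilevel Monte Carlo methods for stochastic variational inequalities}, SIAM J. Numer. Anal. \textbf{56} (2018), 1987--2007.

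\bibitem{LSS} J.~Lang, R.~Scheichl, and D.~Silvester, \emph{A fully adaptive multilevel stochastic collocation strategy for solving elliptic PDEs with random data}, arXiv:1902.03409, 2019.

\bibitem{Lieb} E.~H. Lieb, \emph{Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities}, Ann. of Math. \textbf{118} (1983), 349--374.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal polynomials}, fourth ed., American Mathematical Society, Providence, 1975.

\bibitem{Veeser} A.~Veeser, \emph{Approximating gradients with continuous piecewise polynomial functions}, Found. Comput. Math. \textbf{16} (2016), 723--750; numbering as in arXiv:1402.3945.

\end{thebibliography}

\end{document}
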